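# The exact range of moderate deviations in nonlinear bifurcating autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bitseki Penda and Olivier stated a moderate deviation principle (MDP) for Nadaraya–Watson estimators of the two autoregressive functions of a bifurcating process, for bounded functions and an ergodicity rate below 1/2. We allow linear growth, with slopes of geometric mean below one, and need no rate of ergodicity. For smooth noise of finite variance, we give necessary and sufficient conditions for the MDP in two cases: bounded functions, and functions of exactly linear growth (under mild conditions on the speed and the initial law). For unequal slopes we find a critical window of speeds in which the rate function is multiplied by a Gaussian tail probability. Our conditions also show that the earlier statement needs an additional hypothesis on the noise tails.

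## 1. Introduction

### 1.1. The model

Bifurcating autoregressive processes go back to the work of Cowan and Staudte [9] on cell lineages. We consider the nonlinear version studied in [5, 6]. Individual $k\ge1$ has children $2k$ and $2k+1$. Generation $m$ is $\mathbb G_m=\{2^m,\dots,2^{m+1}-1\}$, and $\mathbb T_n=\mathbb G_0\cup\dots\cup\mathbb G_n$.

**Definition 1.** Let $f_0,f_1:\mathbb R\to\mathbb R$ be measurable. A nonlinear bifurcating autoregressive process is given by
$$X_{2k}=f_0(X_k)+\varepsilon_{2k},\qquad X_{2k+1}=f_1(X_k)+\varepsilon_{2k+1},\qquad k\ge1,$$
where the vectors $\xi_k=(\varepsilon_{2k},\varepsilon_{2k+1})^t$ are i.i.d., centered, independent of $X_1$, and have a density $G$.

We write $f=(f_0,f_1)^t$, $\xi=\xi_1$, and $G_0,G_1$ for the marginals of $G$.

### 1.2. The estimator

Fix $x\in\mathbb R$, a kernel $K$, bandwidths $h_n>0$ and positive numbers $\varpi_n\to0$. Set
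$$N_n=|\mathbb T_n|h_n,\qquad w_k=K\Big(\frac{x-X_k}{h_n}\Big),\qquad \hat\nu_n=\frac1{N_n}\sum_{k\in\mathbb T_n}w_k .$$
The Nadaraya–Watson estimator of [5] is
$$\hat f_n(x)=\frac{1}{N_n(\hat\nu_n\vee\varpi_n)}\sum_{k\in\mathbb T_n}w_k\binom{X_{2k}}{X_{2k+1}}.\tag{1}$$
Given a positive sequence $(b_n)$, we put
$$a_n=\frac{b_n^2}{N_n},\qquad u_n=\frac{N_n}{b_n},\qquad Z_n=u_n\big(\hat f_n(x)-f(x)\big).$$
Thus $b_n=a_nu_n$ and $N_n=a_nu_n^2$.

### 1.3. Objective

We want to know at which speeds $a_n$ the deviations of $Z_n$ are those predicted by its Gaussian limit, and what happens at larger speeds.

The closest earlier result is Theorem 6 of Bitseki Penda and Olivier [6], which we compare with ours in Remark 11. Other MDPs on the binary tree concern additive functionals [3, 4], the kernel estimator of the invariant density [1], and least squares in linear models [2]. The last of these gives sufficient conditions on the speed in terms of the larger of the two slopes, which must be below one. For kernel regression with independent data, see [18].

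We find two obstructions to the Gaussian prediction. The first comes from large noise values in the numerator of (1). For i.i.d. sums this obstruction was characterized by Ledoux [16] and by Eichelsbacher and Löwe [12]. The second comes from large noise values near the root, which can keep a fixed proportion of the population away from $x$. Early displacements play a similar role for branching random walks [8, 17].

**Definition 2.** Random vectors $V_n$ in $\mathbb R^2$ satisfy the MDP with speed $a_n$ and rate function $J$ if, for all closed $F$ and open $O$,
$$\limsup_n a_n^{-1}\log\mathbb P(V_n\in F)\le-\inf_FJ,\qquad \liminf_n a_n^{-1}\log\mathbb P(V_n\in O)\ge-\inf_OJ .$$

The speed is $a_n$ throughout.

## 2. Moderate deviation principles

### 2.1. Model constraints

**Assumption 3.** There are $\gamma_0,\gamma_1,\ell\ge0$ such that $|f_\iota(y)|\le\gamma_\iota|y|+\ell$ for all $y$ and $\iota\in\{0,1\}$, and $\gamma:=\sqrt{\gamma_0\gamma_1}<1$.

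One slope may exceed one. For bounded functions we take $\gamma_0=\gamma_1=0$. If $\gamma>0$, we put $\tau=\frac12|\log(\gamma_0/\gamma_1)|$. We call the growth *exact* if $\gamma>0$ and also $|f_\iota(y)|\ge\gamma_\iota|y|-\ell$ for all $y$ and $\iota$.

For $\beta>0$, let $\mathcal H^\beta$ be the class of functions whose derivatives of integer order less than $\beta$ are bounded, the highest one, of order $j$, being $(\beta-j)$-Hölder.

**Assumption 4.** We have $\mathbb E|\xi|^2<\infty$. For some $\beta>0$, the densities $G_0,G_1$ are in $\mathcal H^\beta$ on $\mathbb R$, and $f_0,f_1$ are in $\mathcal H^\beta$ near $x$. The kernel is bounded with compact support, $\int K=1$, and $\int y^jK(y)dy=0$ for integers $1\le j<\beta$.

The covariance matrix $\Gamma$ of $\xi$ is invertible, since $\xi$ has a density.

The tagged-branch chain $(Y_j)$ of Guyon [14] starts at $Y_0=X_1$ and has transition density
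$$q(y,z)=\tfrac12\big(G_0(z-f_0(y))+G_1(z-f_1(y))\big).$$
The variable $Y_j$ has the law of $X_k$ for an independent uniform $k\in\mathbb G_j$. Let $q_1(y)=q(y,x)$ and $q_{j+1}(y)=\int q(y,z)q_j(z)dz$. Then $q_j(y)$ is the density of $Y_j$ at $x$ when $Y_0=y$.

**Assumption 5.** There is a number $\nu(x)>0$ such that $q_j(y)\to\nu(x)$ for every $y$.

This holds if $Y_j$ converges in total variation, from every starting point and at any rate, to a law whose continuous density $\nu$ is positive at $x$.

In particular, it follows from Assumptions 3 and 4 when $G_0,G_1>0$ everywhere. Indeed, since $\gamma<1$, there is $s_0\in(0,1]$ with
$$\rho:=\tfrac12(\gamma_0^{s_0}+\gamma_1^{s_0})<1.\tag{2}$$
Then $\mathbb E_y|Y_1|^{s_0}\le\rho|y|^{s_0}+C$, and $q$ is bounded away from zero on compact sets. By Harris's theorem [15], these drift and minorization conditions give convergence in total variation.

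**Assumption 6** (imposed only if $\gamma>0$). We have $\limsup a_{n+1}/a_n<2$, and there is $C_0$ such that $\mathbb P(|X_1|>C_0t)\le\mathbb P(|\xi|>t)$ for all $t\ge1$.

The first part holds if $h_n\propto|\mathbb T_n|^{-\alpha}$ with $\alpha\in(0,1)$ and $b_n/N_n$ is nonincreasing. The second holds if $X_1$ is bounded, or if $X_1$ and $\xi$ are both Gaussian.

### 2.2. Main results

We keep the three conditions of [6] on $(b_n)$. In our notation they read
$$a_n\to\infty,\qquad u_n\to\infty,\qquad u_nh_n^\beta\to0.\tag{3}$$
They imply $h_n\to0$ and $a_n=o(N_n)$. Put
$$I(z)=\frac{z^t\Gamma^{-1}z}{2\int K^2},\qquad J_x=\nu(x)I,\qquad p(t)=\mathbb P(|\xi|>t),\qquad\psi=-\log p\in[0,\infty],$$
and, if $\gamma>0$,
$$t_n(c)=\gamma^{-n}e^{c\tau\sqrt n},\qquad c\in\mathbb R.$$
The two obstructions correspond to a *local* and an *ancestral* condition:
$$\inf_{1\le s\le a_n}\frac{\psi(su_n)-2\log u_n}{s}\longrightarrow\infty,\tag{L}$$
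$$\gamma=0,\quad\text{or}\quad \psi(t_n(c))/a_n\longrightarrow\infty\ \text{ for every }c\in\mathbb R.\tag{A}$$
At $s=a_n$, (L) gives the classical condition $a_n^{-1}\log(N_np(b_n))\to-\infty$. Including the other values of $s$ lets us treat arbitrary sequences $(b_n)$.

**Theorem 7.** *Let Assumptions 3–6 and (3) hold.*

*(a) Under (L) and (A), $Z_n$ satisfies the MDP with rate function $J_x$.*

*(b) Conversely, this MDP implies (L). If the growth is exact, it also implies (A).*

*In particular, for bounded $f_0,f_1$ and any initial law, the MDP with rate function $J_x$ is equivalent to (L).*

The next theorem goes past the threshold (A). Let $\Phi$ be the standard normal distribution function.

**Theorem 8.** *Let Assumptions 3–6, (3) and (L) hold, and let the growth be exact. Suppose there is $c_*\in[-\infty,\infty]$ such that $\psi(t_n(c))/a_n$ tends to $0$ for every $c<c_*$ and to $\infty$ for every $c>c_*$. Then $Z_n$ satisfies the MDP with rate function*
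$$\Phi(-c_*)\,J_x .$$

**Corollary 9.** *Let Assumptions 3–6 and (3) hold.*

1. *If $p(t)\asymp t^{-\lambda}$ at infinity, with $\lambda>2$, the MDP with rate function $J_x$ holds if and only if $a_n=o(\log N_n)$.*
2. *Let $\psi(t)\asymp t^\theta$ at infinity, with $\theta>0$, and suppose that $\gamma=0$ or the growth is exact. The MDP with rate function $J_x$ holds if and only if both of the following hold:*
   - *$\theta\ge1$, or $a_n=o(N_n^{\theta/(2-\theta)})$;*
   - *$\gamma=0$, or $a_n\gamma^{\theta n}e^{C\tau\sqrt n}\to0$ for every $C>0$.*
3. *If the noise is Gaussian, the growth is exact, $\gamma_0\ne\gamma_1$ and $a_n=(\gamma_0\gamma_1)^{-n}e^{2c_*\tau\sqrt n}$ with $c_*\in\mathbb R$, the MDP holds with rate function $\Phi(-c_*)J_x$.*

The speeds in item 3 satisfy (3) and Assumption 6 when $h_n\propto|\mathbb T_n|^{-\alpha}$, $\frac1{2\beta+1}\le\alpha<1$ and $2^{\alpha-1}<\gamma_0\gamma_1<1$. In such a model, which may be linear, the rate function at speed $(\gamma_0\gamma_1)^{-n}$ is exactly $J_x/2$.

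The local obstruction can be removed by bounding the influence of each observation, as in robust mean estimation (see for instance [7]).

**Proposition 10.** *In the sum in (1), replace each response $X_{2k+\iota}$ by its projection onto $[-2u_n,2u_n]$. For this clipped estimator, Theorem 7(a) and Theorem 8 hold without (L).*

**Remark 11.** Theorem 6 of [6] assumes $|f_\iota|\le\ell$, $G_\iota(y)\le r/(1+|y|^\lambda)$ with $\lambda>5$, and $h_n\propto|\mathbb T_n|^{-\alpha}$ with $\frac1{2\beta+1}<\alpha<1$. It restricts the negative part of $K$. It also requires
$$2(R-\ell)\min_\iota\inf_{|y|\le R}G_\iota(y)>\tfrac12\quad\text{for some }R>\ell,\tag{4}$$
which forces an ergodicity rate below 1/2. No Gaussian noise satisfies (4), as the left side is then at most $\sqrt{2/(\pi e)}<1/2$. Wherever $\nu(x)>0$, these hypotheses imply ours with $\gamma=0$.

That theorem is stated for every $(b_n)$ satisfying (3), and in this generality it needs a correction. Take $f_0=f_1=0$. Let the two noise coordinates be independent, with a smooth, even, positive density that is at least $0.4$ on $[-1,1]$ and proportional to $|y|^{-6}$ for large $|y|$. Then (4) holds with $R=1$ and $\ell=0.1$, but by Corollary 9 the MDP fails for $b_n=N_n^{3/4}$. Theorem 7 shows that (L) is exactly the missing hypothesis. Proposition 10 recovers the whole range (3) for the clipped estimator, with only a finite variance.

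**Remark 12.** We do not determine the deviations of (1) when (L) fails, nor in the symmetric critical case $\tau=0$, $a_n\asymp\psi(\gamma^{-n})$.

## 3. Proofs

### 3.1. Preliminaries

Assumptions 3–6 and (3) are in force. Write $\nu=\nu(x)$ and $g=\max_\iota|G_\iota|_\infty$, so that $0\le q_j\le g$. The positive constants $C$ and $c_1$ do not depend on $n$ and may change from line to line. Let
$$\mathcal F_m=\sigma(X_k,\ k\in\mathbb T_m),\qquad\mathcal G_k=\sigma(X_1,\xi_1,\dots,\xi_k).$$
Then $X_k$ is $\mathcal G_{k-1}$-measurable.

Events $E_n$ are *negligible* if $a_n^{-1}\log\mathbb P(E_n)\to-\infty$. This is the case when $\mathbb P(E_n)\le Ce^{-c_1N_n}$. We write $V_n\Rightarrow v$ if $\{|V_n-v|>\delta\}$ is negligible for every $\delta>0$.

We use Hoeffding's inequality and two other classical results.

- *Freedman's inequality* [13]. If a sum $M$ of martingale differences bounded by $H$ has total conditional variance at most $V$, then $\mathbb P(|M|\ge t)\le2\exp(-t^2/(2V+2Ht))$.
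- *The Gärtner–Ellis theorem* [10, Theorem 2.3.6]. If $a_n^{-1}\log\mathbb Ee^{a_n\lambda\cdot V_n}\to\frac12\lambda^t\Sigma\lambda$ for all $\lambda$, with $\Sigma$ positive definite, then $V_n$ satisfies the MDP with rate function $\frac12z^t\Sigma^{-1}z$.

The central quantity is a predictable version of $\hat\nu_n$:
$$\bar\nu_n=2^{-n}\sum_{k\in\mathbb T_{n-1}}q_1(X_k)\in[0,g].$$
For $j\ge1$ and $m<n$, set
$$U_j(y)=\mathbb E[\bar\nu_j\mid X_1=y]=\sum_{l=0}^{j-1}2^{-l-1}q_{j-l}(y),\qquad W_{n,m}=2^{-m}\sum_{k\in\mathbb G_m}U_{n-m}(X_k).$$
If $\bar\nu^{(k)}_j$ denotes $\bar\nu_j$ computed in the subtree rooted at $k$, then
$$0\le\bar\nu_n-2^{-m}\sum_{k\in\mathbb G_m}\bar\nu^{(k)}_{n-m}\le g2^{m-n}.\tag{5}$$
These subtrees are independent given $\mathcal F_m$. Hoeffding's inequality therefore gives
$$\mathbb P\big(|\bar\nu_n-W_{n,m}|>\delta+g2^{m-n}\,\big|\,\mathcal F_m\big)\le2\exp(-2^{m+1}\delta^2/g^2).\tag{6}$$

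Put $\pi_+(c)=\pi_-(c)=\Phi(-c)$ if $\tau>0$. If $\tau=0$, put $\pi_+(c)=1$ and $\pi_-(c)=0$. The next two lemmas are proved in the Appendix.

**Lemma 13** (Lower deviations of $\bar\nu_n$). *Let $c\in\mathbb R$ and $\delta>0$.*

*(a) $\bar\nu_n\to\nu$ in probability. For $X_1=y$, the convergence is uniform over $y$ in compact sets.*

*(b) If $\gamma=0$, then $\{\bar\nu_n<\nu-\delta\}$ is negligible. If $\gamma>0$ and $\psi(t_n(c))/a_n\to\infty$, then $\{\bar\nu_n<\nu\pi_+(c)-\delta\}$ is negligible.*

*(c) If the growth is exact, there are integers $r,i\ge0$ and constants $v_1,c_1>0$ such that, for large $n$,*
$$\mathbb P\big(v_1\le\bar\nu_n\le\nu\pi_-(c)+\delta\big)\ge c_1\,p(t_{n+i}(c))^{2^r}.$$

Let $\bar\xi_k=\xi_k\mathbf 1_{\{|\xi_k|\le u_n\}}$. The second lemma adapts the usual truncation method for martingale MDPs (see [11, 2]).

**Lemma 14** (Weighted sums). *For each $n$, on a filtered space that may depend on $n$, let $(\xi_k)$ be a finite adapted sequence, each term having density $G$ and being independent of the past. Let $(\omega_k)$ be predictable. Suppose $|\omega_k|\le C$ and that $\{\#\{k:\omega_k\ne0\}>CN_n\}$ is negligible. The following statements hold, also along subsequences.*

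*(a) Suppose $N_n^{-1}\sum\omega_k^2\Rightarrow v$. If $v>0$, then $b_n^{-1}\sum\omega_k\bar\xi_k$ satisfies the MDP with rate function $z^t\Gamma^{-1}z/(2v)$. If $v=0$, then $b_n^{-1}\sum\omega_k\bar\xi_k\Rightarrow0$.*

*(b) $a_n^{-1}\#\{k:\omega_k\neq0,\ |\xi_k|>u_n\}\Rightarrow0$.*

*(c) Under (L), $b_n^{-1}\sum\omega_k(\xi_k-\bar\xi_k)\Rightarrow0$.*

### 3.2. From $\bar\nu_n$ to the estimator

**Proposition 15.** *Assume (L), or else let $Z_n$ be built from the clipped estimator.*

*(a) Let $v>0$. If $\{\bar\nu_n<v-\delta\}$ is negligible for every $\delta>0$, then $Z_n$ satisfies the MDP upper bound with rate function $vI$.*

*(b) Let $0<v_1\le v_2$ and $0\le M<\infty$. Suppose that $\liminf a_n^{-1}\log\mathbb P(v_1\le\bar\nu_n\le v_2)\ge-M$ along a subsequence. Then along that subsequence, for every open $O$,*
$$\liminf a_n^{-1}\log\mathbb P(Z_n\in O)\ge-M-v_2\inf_OI.$$

*Proof.* As in [6], we separate the denominator, the remainders and a martingale. Here the denominator need not converge superexponentially fast, so we condition on generation
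$$m=\lfloor\log_2N_n\rfloor .$$
We have $2^m\asymp N_n$ and $n-m\to\infty$. Put $W_n=W_{n,m}$.

**Step 1. The denominator.** This step does not use (L). Let $\varphi$ be bounded and measurable with compact support, and put $\varphi_k=\varphi((x-X_k)/h_n)$. Since $G_0,G_1$ are uniformly continuous,
$$\mathbb E[\varphi_{2k}+\varphi_{2k+1}\mid\mathcal G_{k-1}]=2h_n\int\varphi(y)\,q(X_k,x-h_ny)\,dy=2h_n\Big(q_1(X_k)\int\varphi+o(1)\Big),$$
where the error has a deterministic bound. The conditional second moment is at most $Ch_n$. By Freedman's inequality, for large $n$ and every deterministic $S\subset\mathbb T_{n-1}$,
$$\mathbb P\Big(\Big|\frac1{N_n}\sum_{k\in S}(\varphi_{2k}+\varphi_{2k+1})-2^{-n}\sum_{k\in S}q_1(X_k)\int\varphi\Big|>\delta\Big)\le2e^{-c_1N_n}.\tag{7}$$
For $S=\mathbb T_{n-1}\setminus\mathbb T_{m-1}$, the same bound holds conditionally on $\mathcal F_m$. Together with (6), it gives, for large $n$,
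$$\mathbb P\Big(\Big|\frac1{N_n}\sum_{k\in\mathbb T_n\setminus\mathbb T_m}\varphi_k-W_n\int\varphi\Big|>\delta\ \Big|\ \mathcal F_m\Big)\le4e^{-c_1N_n},\tag{8}$$
uniformly over all values of $(X_k)_{k\in\mathbb T_m}$. Applying (7) to $|\varphi|$ and $S=\mathbb T_{m-1}$ gives
$$N_n^{-1}\sum_{k\in\mathbb T_m}|\varphi_k|\Rightarrow0.\tag{9}$$
From (6), (8) and (9),
$$\bar\nu_n-W_n\Rightarrow0,\qquad\hat\nu_n-W_n\Rightarrow0.\tag{10}$$
The choice $\varphi=\mathbf 1_{\{K\ne0\}}$ shows that the weights $w_k$ satisfy the counting hypothesis of Lemma 14.

**Step 2. The remainders.** The sum in (1) equals $N_n\hat\nu_nf(x)+M_n+R_n$, where
$$M_n=\sum_{k\in\mathbb T_n\setminus\mathbb T_m}w_k\bar\xi_k,$$
$$R_n=\sum_{k\in\mathbb T_n}w_k\big(f(X_k)-f(x)\big)+\sum_{k\in\mathbb T_m}w_k\bar\xi_k+\sum_{k\in\mathbb T_n}w_k(\xi_k-\bar\xi_k).$$
We show that $R_n/b_n\Rightarrow0$.

Each term of the first sum is at most $Ce_n$ in norm, where $e_n=h_n^{\beta\wedge1}$. Discard the root and group sisters. The function $z\mapsto(f_\iota(z)-f_\iota(x))q(y,z)$ vanishes at $x$ and is in $\mathcal H^\beta$ near $x$, uniformly in $y$. By Taylor's formula and the vanishing moments of $K$, each pair has conditional mean at most $Ch_n^{1+\beta}$ in norm. These means add up to $O(N_nh_n^\beta)$, which is $o(b_n)$ by (3).

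The centered sum has total conditional variance at most $CN_ne_n^2$. By Freedman's inequality, it exceeds $\delta b_n$ with probability at most $Ce^{-c_1a_n/e_n}$, which is negligible.

The second sum is handled by (9) and Lemma 14(a) with $v=0$. Under (L), the third is handled by Lemma 14(c).

For the clipped estimator only the third sum changes. For large $n$, $|f_\iota(X_k)|\le u_n$ whenever $w_k\ne0$, so no clipping occurs in such a term if $|\xi_k|\le u_n$. The new third sum is thus bounded by $Cu_n\#\{k:w_k\ne0,\ |\xi_k|>u_n\}$. Since $b_n=a_nu_n$, Lemma 14(b) applies.

**Step 3. The main term.** Put $Z_n'=M_n/(b_nW_n)$ when $W_n>0$. Condition on any deterministic sequence of values of $(X_k)_{k\in\mathbb T_m}$ for which $W_n\to v>0$ along a subsequence. By (8) with $\varphi=K^2$ and $\varphi=\mathbf 1_{\{K\neq0\}}$, Lemma 14(a) applies to these conditional laws. Under them, $M_n/b_n$ satisfies the MDP with rate function $I/v$, so $Z_n'$ satisfies it with rate function $vI$.

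Every sequence in $[v_1,v_2]\subset(0,\infty)$ has a convergent subsequence. It follows that, for closed $F$ and open $O$,
$$\limsup_n a_n^{-1}\log\sup\mathbb P(Z'_n\in F\mid\mathcal F_m)\le-v_1\inf_FI,\tag{11}$$
$$\liminf_n a_n^{-1}\log\inf\mathbb P(Z'_n\in O\mid\mathcal F_m)\ge-v_2\inf_OI.\tag{12}$$
Here the supremum and infimum run over the values of $(X_k)_{k\in\mathbb T_m}$ with $W_n\in[v_1,v_2]$.

Let $0<\eta<v_1/2$ and $H>0$. Suppose that $W_n\ge v_1$, $|\hat\nu_n-W_n|\le\eta$, $|R_n|\le\eta b_n$ and $|Z_n'|\le H$. For large $n$ we then have $\hat\nu_n\ge\varpi_n$, and
$$|Z_n-Z_n'|=\Big|\frac{R_n}{b_n\hat\nu_n}+Z_n'\frac{W_n-\hat\nu_n}{\hat\nu_n}\Big|\le\frac{2\eta(1+H)}{v_1}.$$
Take $H$ large in (11), recalling that $W_n\le g$, and then take $\eta$ small. With (10) and Step 2, this shows that $\{W_n\ge v_1,\ |Z_n-Z_n'|>\delta\}$ is negligible for all $v_1,\delta>0$.

For (a), up to a negligible event, $Z_n\in F$ implies that $W_n\ge v-\delta$ and that $Z_n'$ lies in the closed $\delta$-neighborhood of $F$. Apply (11) and let $\delta\to0$.

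For (b), let $O$ contain the ball of radius $2\delta$ around $z$, with $\delta<v_1$. By (10) and (12), along the subsequence,
$$\liminf a_n^{-1}\log\mathbb P\big(v_1-\delta\le W_n\le v_2+\delta,\ |Z_n'-z|<\delta\big)\ge-M-(v_2+\delta)I(z).$$
Up to a negligible event, this event implies $Z_n\in O$. Let $\delta\to0$ and optimize over $z\in O$. ∎

### 3.3. Proof of Theorem 7

**Step 1. Sufficiency.** Under (A), Lemma 13(b), with $c\to-\infty$ if $\gamma>0$, shows that $\{\bar\nu_n<\nu-\delta\}$ is negligible for every $\delta>0$. Proposition 15(a) gives the upper bound. By Lemma 13(a), Proposition 15(b) applies with $M=0$, $v_1=\nu/2$ and any $v_2>\nu$. This gives the lower bound.

**Step 2. Necessity of (L).** Assume the MDP with rate function $J_x$. Let $Z_n^*$ be obtained from $Z_n$ by replacing $\xi_k$, $k\in\mathbb G_n$, with independent copies $\xi_k^*$. It has the same law as $Z_n$. The weights do not change, so
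$$Z_n-Z_n^*=\frac1{b_n(\hat\nu_n\vee\varpi_n)}\sum_{k\in\mathbb G_n}w_k(\xi_k-\xi_k^*).\tag{13}$$

Choose $c_0>0$ such that $\{|K|\ge c_0\}$ has positive measure. By Lemma 13(a),
$$2^{-n}\sum_{k\in\mathbb G_{n-1}}q_1(X_k)=\bar\nu_n-\tfrac12\bar\nu_{n-1}\to\nu/2$$
in probability. Apply (7) with $S=\mathbb G_{n-1}$ and $\varphi=\mathbf 1_{\{|K|\ge c_0\}}$, and use (10). We obtain $c_2>0$ and, for large $n$, an $\mathcal F_n$-measurable event of probability at least 1/2 on which $\hat\nu_n\vee\varpi_n\le2\nu$ and at least $c_2N_n$ indices $k\in\mathbb G_n$ have $|w_k|\ge c_0$. We work conditionally on $\mathcal F_n$, on this event.

Fix $H\ge1$. For $s\in[1,a_n]$ put $t=su_n$ and $l=\lceil Ha_n/s\rceil$. Then $lt\ge Hb_n$ and $l\le2Ha_n/s=o(N_n)$. The estimates below hold for large $n$, uniformly in $s$.

Some coordinate of $\xi$ exceeds $t/\sqrt2$ in absolute value with probability at least $p(t)/2$. The same coordinate of $\xi_k-\xi_k^*$ therefore exceeds $t/2$ in absolute value with probability at least $p(t)/4$. Call this a success at $k$.

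Form $l$ disjoint groups, each of at least $c_2N_n/(2l)$ indices with $|w_k|\ge c_0$. Put
$$y=\frac{c_2u_n^2p(t)}{16H},$$
which tends to zero because $\mathbb E|\xi|^2<\infty$. Independently of the others, each group contains a success with probability at least $1-e^{-y}\ge y/2$.

In the chosen coordinate, the terms of (13) have independent symmetric signs given their absolute values. Select the first success in each group. With probability at least $2^{-l-1}$, the selected terms are all positive and the sum of the other terms is nonnegative. Then $|Z_n-Z_n^*|\ge c_0H/(4\nu)$. Consequently
$$2\,\mathbb P\Big(|Z_n|\ge\frac{c_0H}{8\nu}\Big)\ge\frac14\Big(\frac y4\Big)^{l}\ge\frac14\Big(\frac y4\Big)^{2Ha_n/s}.$$
By the MDP, the left side is at most $\frac14e^{-c_3H^2a_n}$ for large $n$, where $c_3>0$ does not depend on $H$. Taking logarithms,
$$\frac{\psi(su_n)-2\log u_n}{s}\ge\frac{c_3H}2-\Big|\log\frac{64H}{c_2}\Big|\qquad\text{for all }s\in[1,a_n].$$
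Since $H$ is arbitrary, (L) holds.

**Step 3. Necessity of (A).** Assume the MDP and exact growth. By Step 2, (L) holds, so Proposition 15 is available. If (A) fails, there is $c$ such that $\psi(t_n(c))=O(a_n)$ along a subsequence.

Choose $\delta>0$ with $v_2:=\nu\pi_-(c)+\delta<\nu$, and take $r,i$ from Lemma 13(c). Assumption 6 gives $a_{n+i}=O(a_n)$. Hence, along the subsequence shifted by $i$, the hypothesis of Proposition 15(b) holds with some finite $M$. Comparing its conclusion with the MDP upper bound on the ball of radius one around $z$, we get
$$\nu\inf_{|z'-z|\le1}I(z')\le M+v_2I(z)\qquad\text{for all }z.$$
This is false for large $|z|$, because $I$ is a positive definite quadratic form and $v_2<\nu$. ∎

### 3.4. Proofs of Theorem 8, Corollary 9 and Proposition 10

*Proof of Theorem 8.* The case $c_*=-\infty$ is Theorem 7(a), so let $c_*>-\infty$. If $\tau=0$, then $t_n(c)$ does not depend on $c$, which forces $c_*=+\infty$. In all cases $\pi_-(c)\to\Phi(-c_*)$ as $c\uparrow c_*$.

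For $c<c_*$ and fixed $i$, we have $\psi(t_{n+i}(c))=o(a_{n+i})=o(a_n)$. By Lemma 13(c), Proposition 15(b) applies with $M=0$ and $v_2=\nu\pi_-(c)+\delta$. Letting $\delta\to0$ and $c\uparrow c_*$ gives the lower bound.

The upper bound is trivial if $c_*=+\infty$. Otherwise $\tau>0$, and it follows from Lemma 13(b) and Proposition 15(a) on letting $c\downarrow c_*$. ∎

*Proof of Corollary 9.* In item 1, the ratio in (L) is $((\lambda-2)\log u_n+\lambda\log s+O(1))/s$. So (L) is equivalent to $a_n=o(\log u_n)$, that is, to $a_n=o(\log N_n)$. This gives $a_n=o(n)$, which implies (A), since $\psi(t_n(c))\asymp n$ when $\gamma>0$.

In item 2, the ratio in (L) is of order $u_n^\theta s^{\theta-1}$. Its infimum is of order $u_n^\theta$ if $\theta\ge1$, and of order $N_n^{\theta/2}a_n^{\theta/2-1}$ if $\theta<1$. Moreover $\psi(t_n(c))\asymp\gamma^{-\theta n}e^{\theta c\tau\sqrt n}$. Both items now follow from Theorem 7.

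In item 3 we have $\theta=2$, so (L) holds and $\psi(t_n(c))/a_n\asymp e^{2(c-c_*)\tau\sqrt n}$. Apply Theorem 8. ∎

*Proof of Proposition 10.* The proofs of Theorem 7(a) and Theorem 8 use (L) only through Proposition 15, which holds for the clipped estimator without it. ∎

## 4. Appendix

### Proof of Lemma 13

For $k\in\mathbb G_n$, let $k_j=\lfloor k/2^j\rfloor$ and let $\iota_j$ be the parity of $k_{j-1}$. Put
$$\Pi_0=1,\qquad\Pi_j=\gamma_{\iota_1}\cdots\gamma_{\iota_j},\qquad\Xi_n=\sum_{j=1}^n\Pi_{j-1}(\ell+|\xi_{k_j}|).$$
Iterating the growth bounds along the lineage of $k$ gives
$$|X_k|\le\Pi_n|X_1|+\Xi_n,\qquad\text{and, for exact growth,}\qquad|X_k|\ge\Pi_n|X_1|-\Xi_n.\tag{14}$$

For uniform $k$, the $\iota_j$ are independent fair bits, $k_j$ is uniform on $\mathbb G_{n-j}$, and $X_k$ has the law of $Y_n$. By (2), $\mathbb E\Pi_n^{s_0}\le1$ and $\mathbb E\Xi_n^{s_0}\le C\sum_j\rho^j$. So $(\Xi_n)$ is tight, and $(Y_n)$ is tight, uniformly over starting points in a compact set. If $\gamma>0$, then $\Pi_j=\gamma^je^{\tau S_j}$ for a simple symmetric random walk $(S_j)$.

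**Proof of (a).** For every $H>0$,
$$|q_{j+1}(y)-\nu|\le g\int_{-H}^H|q_j(z)-\nu|\,dz+g\,\mathbb P_y(|Y_1|>H).$$
By Assumption 5 and dominated convergence, $q_j\to\nu$ locally uniformly. Hence $U_j\to\nu$ locally uniformly. Next,
$$\mathbb E|W_{n,n-j}-\nu|\le\sup_{|y|\le R}|U_j(y)-\nu|+g\sup_l\mathbb P(|Y_l|>R).$$
Choose $R$ large, then $j$ large, and apply (6) with $m=n-j$.

**Proof of (b).** Put $\pi_+=1$ if $\gamma=0$, and $\pi_+=\pi_+(c)$ otherwise. We claim that for each small $\delta>0$ there is $R'$ such that
$$\Big\{2^{-n}\#\{k\in\mathbb G_n:|X_k|\le R'\}<\pi_+-2\delta\Big\}\tag{15}$$
has probability at most $Ce^{-c_12^n}$ if $\gamma=0$, and is negligible if $\gamma>0$.

Granting this, fix $j$ such that $U_j\ge\nu-\delta$ on $[-R',R']$ and $g2^{-j}\le\delta$. The event (15) for generation $n-j$ is still negligible at speed $a_n$. This is because $a_n=o(2^n)$ and, if $\gamma>0$, $a_n=O(a_{n-j})$. Outside this event, $W_{n,n-j}\ge(\nu-\delta)(\pi_+-2\delta)$. Since $\delta$ is arbitrary, (6) then proves (b). It remains to prove the claim.

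*The case $\gamma=0$.* Choose $j_0$ with $2^{-j_0}\le\delta$. Then $\Pi_{j_0}=0$ for a proportion at least $1-\delta$ of $\mathbb G_n$. Choose $R$ with $p(R)\le\delta/(2j_0)$. By Hoeffding's inequality, outside an event of probability at most $Ce^{-c_12^n}$, the proportion of $k$ with $|\xi_{k_j}|>R$ is at most $\delta/j_0$ for each $j\le j_0$. The claim follows from (14).

*The case $\gamma>0$.* By Assumption 6, there is $\kappa\in(1,2)$ with $a_n\le C\kappa^{n-j}a_j$ for $1\le j\le n$. Fix $\eta\in(0,1/2]$ with $\kappa^{1+\eta}<2$. For $1\le j\le n$, set
$$d_j=\min(j,n-j),\qquad j'=j-\lfloor\eta d_j\rfloor,\qquad\theta_j=R\,t_{j'}(c),\qquad\delta_j=\frac{\delta}{4(1+d_j)^2}.$$
We have $j'\ge j/2$, $n-j'\le(1+\eta)(n-j)$ and $\sum_j\delta_j\le\delta$. Also $\theta_j\ge c_1R\gamma^{-j/4}$. By Chebyshev's inequality, we can fix $R\ge1$, independent of $n$, so that
$$\theta_j\ge\ell\quad\text{and}\quad p(\theta_j)\le(\delta_j/e)^2\qquad\text{for all }j.$$

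We first bound the number of large noise values. Let $E_{n,j}$ be the event that a proportion at least $\delta_j$ of the vertices $v\in\mathbb G_{n-j}$ have $|\xi_v|>\theta_j$. The binomial Chernoff bound gives
$$\mathbb P(E_{n,j})\le\big(ep(\theta_j)/\delta_j\big)^{\delta_j2^{n-j}}\le\exp\big(-\tfrac12\delta_j2^{n-j}\psi(\theta_j)\big).$$
Put $\zeta_l=\max(1,\psi(t_l(c)))/a_l$. These numbers are positive and tend to infinity, and
$$\psi(\theta_j)\ge\zeta_{j'}a_{j'}\ge c_1\zeta_{j'}\kappa^{-(1+\eta)(n-j)}a_n .$$
Since $\kappa^{1+\eta}<2$ and $\delta_j\ge c_1(1+n-j)^{-2}$, we obtain
$$\mathbb P(E_{n,j})\le\exp\big(-c_1(1+n-j)^2\zeta_{j'}a_n\big).$$
For each $j$, either $n-j\ge n/2$ or $j'\ge n/4$. Hence $\min_j(1+n-j)\zeta_{j'}\to\infty$. Summing a geometric series shows that $\bigcup_jE_{n,j}$ is negligible. By Assumption 6, so is $\{|X_1|>C_0t_n(c)\}$.

We now select a deterministic set of *good* vertices in $\mathbb G_n$. If $\tau=0$, all vertices are good. If $\tau>0$, put $\eta'=\eta\log(1/\gamma)/(2\tau)$, and call $k$ good if
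$$S_n\le-c\sqrt n\qquad\text{and}\qquad\max(|S_l|,|S_n-S_{n-l}|)\le H+\eta'l/2\quad\text{for all }l\le n.$$
By the central limit theorem and the strong law of large numbers, we can fix $H$ so that the proportion of good vertices is at least $\Phi(-c)-\delta$ for large $n$.

When $\tau>0$, every good vertex satisfies
$$S_j+c\sqrt{j'}\le H+\eta'd_j/2+|c|\sqrt{2d_j}\le C+\eta'd_j .$$
For $j\le n/2$ this is immediate. For $j>n/2$, use $S_j\le S_j-S_n-c\sqrt n$ and $\sqrt n-\sqrt{j'}\le\sqrt{2d_j}$. Thus, whether or not $\tau=0$, a good vertex satisfies $\Pi_nt_n(c)\le1$ and
$$\Pi_{j-1}\theta_j\le C\,\Pi_j\theta_j=CR\,\gamma^{\lfloor\eta d_j\rfloor}e^{\tau(S_j+c\sqrt{j'})}\le C\gamma^{\eta d_j/2}.$$
The sum of these bounds over $j$ is bounded uniformly in $n$.

Outside the negligible events above, $|X_1|\le C_0t_n(c)$, and all but a proportion $\delta$ of the vertices $k\in\mathbb G_n$ have $|\xi_{k_j}|\le\theta_j$ for every $j$. By (14), the good ones among them satisfy $|X_k|\le R'$ for a fixed $R'$. This proves the claim.

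**Proof of (c).** Put $\delta'=\delta/4$ and choose $r\ge1$ with $g(r+1)2^{-r}\le\delta'$. Let $\gamma_-$ and $\gamma_+$ be the smaller and the larger slope. For an integer $i$ to be chosen, set
$$s_n=t_{n+i}(c),\qquad L_l=\Big(\frac{\gamma_-}2\Big)^l\frac{s_n}{4(1+\gamma_+)},\qquad0\le l\le r.$$
We first show that $i$ can be chosen so that
$$\limsup_n\sup_{|y|\ge L_r}U_{n-r}(y)\le\nu\pi_-(c)+\delta'.\tag{16}$$
The $G_\iota$ are uniformly continuous and integrable, so they vanish at infinity. By exact growth $q_1$ vanishes at infinity, and by (14) so does each $q_j$.

If $\tau=0$, then $\Pi_{l-1}|y|\ge c_1\gamma^{-i}$ for $1\le l\le n$ and $|y|\ge L_r$, with $c_1$ independent of $i$. Recall that $q_l(y)=\mathbb E_yq_1(Y_{l-1})$ and that $(\Xi_l)$ is tight. By (14), all these values $q_l(y)$ are at most $\delta'$ once $i$ is large. This gives (16).

If $\tau>0$, take $i=0$. Given $\eta>0$, choose successively:

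- $R$ with $\sup_l\mathbb P(\Xi_l>R)\le\eta$;
- $j$ with $q_j\le\nu+\eta$ on $[-R-1,R+1]$;
- $H>1$ with $q_j(z)\le\eta$ for $|z|\ge H-R$.

By (14),
$$q_{l+j}(y)=\mathbb E_yq_j(Y_l)\le(\nu+\eta)\mathbb P(\Pi_l|y|\le1)+g\,\mathbb P(1<\Pi_l|y|\le H)+(1+g)\eta .$$
The second probability is $O(l^{-1/2})$ uniformly in $y$, since the event confines $S_l$ to an interval of fixed length. If $n-l$ is fixed and $|y|\ge L_r$, the first probability is at most $\mathbb P(S_l\le-c\sqrt n+O(1))$, which tends to $\Phi(-c)$. As $\eta$ is arbitrary, for each fixed $d$,
$$\limsup_n\sup_{|y|\ge L_r}q_{n-d}(y)\le\nu\Phi(-c).$$
Summing with the geometric weights that define $U_{n-r}$ gives (16).

Next we displace most of generation $r$ while keeping one lineage bounded. Call $k\in\mathbb G_l$, $l\le r$, *high* if $|X_k|\ge L_l$. Fix $R_0$ with $p(R_0)\le1/2$ and $\mathbb P(|X_1|\le R_0)\ge1/2$. Let $E_n\in\mathcal F_r$ be the event that $|X_1|\le R_0$ and that, for every $k\in\mathbb T_{r-1}$,

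- $|\xi_k|\le R_0$ if $k$ is high or $k\in\{1,2,4,\dots\}$;
- $|\xi_k|>s_n$ otherwise.

For large $n$, successive conditioning gives $\mathbb P(E_n)\ge p(s_n)^{2^r}$.

On $E_n$, for large $n$, both children of a high vertex are high. A vertex subject to the second rule has a child whose absolute value is at least $s_n/\sqrt2-s_n/4-\ell\ge s_n/4$, and this child is high. So the number of vertices that are not high grows by at most one per generation, and is at most $r+1$ in $\mathbb G_r$. By (5) and (16), on $E_n$ and for large $n$,
$$\mathbb E[\bar\nu_n\mid\mathcal F_r]\le\nu\pi_-(c)+3\delta'.$$
With $v_2=\nu\pi_-(c)+\delta$, Markov's inequality gives $\mathbb P(\bar\nu_n\le v_2\mid\mathcal F_r)\ge\delta'/v_2$ on $E_n$.

Finally, on $E_n$ the value $X_{2^r}$ lies in a fixed compact set. By (5) and part (a),
$$\bar\nu_n\ge2^{-r}\bar\nu_{n-r}^{(2^r)}\ge v_1:=2^{-r-1}\nu$$
with conditional probability tending to one, uniformly on $E_n$. Hence $\mathbb P(v_1\le\bar\nu_n\le v_2)\ge\frac{\delta'}{2v_2}\mathbb P(E_n)$ for large $n$. ∎

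### Proof of Lemma 14

Set all nonzero weights after the first $\lfloor CN_n\rfloor$ to zero. This preserves predictability and changes the sums only on a negligible event. So we may assume that at most $CN_n$ weights are nonzero.

**Proof of (a).** Since $\xi$ is centered and square integrable,
$$|\mathbb E\bar\xi|=o(u_n^{-1}),\qquad\mathbb E\bar\xi\bar\xi^t\to\Gamma,\qquad\mathbb E|\bar\xi|^3=o(u_n).$$
Therefore, uniformly for $\theta$ in compact subsets of $\mathbb R^2$,
$$\Lambda_n(\theta):=\log\mathbb Ee^{\theta\cdot\bar\xi/u_n}=u_n^{-2}\big(\tfrac12\theta^t\Gamma\theta+o(1)\big).$$
Fix $\lambda\in\mathbb R^2$, and put
$$T=u_n^{-1}\sum\omega_k\lambda\cdot\bar\xi_k,\qquad L=\sum\Lambda_n(\omega_k\lambda),\qquad V=N_n^{-1}\sum\omega_k^2 .$$
Then $\mathbb Ee^{T-L}=1$ and $L=a_n(\frac12V\lambda^t\Gamma\lambda+o(1))$, with a deterministic error bound. In particular $|L|\le Ca_n$.

The same facts for $2\lambda$ show that $\mathbb Ee^{2T}$ and $\mathbb Ee^{2(T-L)}$ are at most $e^{Ca_n}$. By the Cauchy–Schwarz inequality, the negligible event $\{|V-v|>\delta\}$ contributes a superexponentially small amount to both $\mathbb Ee^T$ and $\mathbb Ee^{T-L}$. Comparing these two expectations on its complement and letting $\delta\to0$, we get
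$$a_n^{-1}\log\mathbb Ee^T\to\tfrac12v\lambda^t\Gamma\lambda .$$
Since $a_n/b_n=1/u_n$, the conclusion follows from the Gärtner–Ellis theorem if $v>0$, and from Chernoff's bound if $v=0$.

**Proof of (b).** If $\chi_n\ge0$ and $\mathbb Ee^{\chi_n(\xi)}=1+o(u_n^{-2})$, the associated exponential martingale gives
$$\mathbb E\exp\Big(\sum_{k:\,\omega_k\ne0}\chi_n(\xi_k)\Big)\le\big(\mathbb Ee^{\chi_n(\xi)}\big)^{CN_n}=e^{o(a_n)}.\tag{17}$$
Since $p(u_n)=o(u_n^{-2})$, this applies to $\chi_n(\xi)=H\mathbf 1_{\{|\xi|>u_n\}}$ for every $H>0$. The count therefore exceeds $\delta a_n$ with probability at most $e^{-(H\delta+o(1))a_n}$.

**Proof of (c).** By (L), there are numbers $\Omega_n\to\infty$ such that $p(su_n)\le u_n^{-2}e^{-\Omega_ns}$ for $1\le s\le a_n$. The probability that $|\xi_k|>b_n$ for some $k$ with $\omega_k\ne0$ is at most
$$CN_np(b_n)\le Ca_ne^{-\Omega_na_n},$$
so this event is negligible. For $\chi_n(\xi)=Hu_n^{-1}|\xi|\mathbf 1_{\{u_n<|\xi|\le b_n\}}$,
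$$\mathbb Ee^{\chi_n(\xi)}\le1+\sum_{j=1}^{\lfloor a_n\rfloor}e^{H(j+1)}p(ju_n)\le1+u_n^{-2}\sum_{j\ge1}e^{H(j+1)-\Omega_nj}=1+o(u_n^{-2}).$$
By (17), the sum of $|\xi_k|\mathbf 1_{\{u_n<|\xi_k|\le b_n\}}$ over the nonzero weights exceeds $\delta b_n$ with probability at most $e^{-(H\delta+o(1))a_n}$. Since $H$ is arbitrary and the weights are bounded, (c) follows. ∎
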